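# A Short Convergence Proof for the Primal–Dual Rounded Weighted-ℓ₁ Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik, Kaya and Price introduced a primal–dual penalty method for minimizing a lower semicontinuous function over a compact metric space under continuous equality and inequality constraints. We give a short, self-contained proof of their convergence theorem. As in their work, the optimal value is finite and the subproblems are solved globally. The proof rests on one inequality, which bounds the gain in dual value between any two iterations from below by a multiple of the inner product of their constraint violations. Applied along a convergent subsequence, it shows that the limit is feasible, with no analysis of the growth of the penalty parameters. Applied to consecutive iterations of an infinite run with positive deflections, it gives strict dual ascent. Both step-size rules of the original theorem are treated at once.

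**Key words:** Nonconvex optimization; Primal–dual methods; Penalty function methods; Subgradient methods; Strong duality.

**Mathematical Subject Classification:** 49M29; 90C26

## 1 Introduction

Throughout, $X$ is a compact metric space, $f:X\to\mathbb{R}\cup\{+\infty\}$ is lower semicontinuous, and $h:X\to\mathbb{R}^m$ and $g:X\to\mathbb{R}^r$ are continuous. The problem of interest is

$$(P)\qquad \text{minimize } f(x)\ \text{ over }\ X_0:=\{x\in X: h(x)=0,\ g(x)\le 0\}.$$

We assume that $X_0\neq\emptyset$ and that the optimal value $M_P$ is finite. The solution set is denoted by $S^*$.

Burachik, Kaya and Price [1] solve $(P)$ by minimizing a sequence of rounded $\ell_1$ penalty functions with one weight per constraint. The weights are raised by subgradient steps, in the tradition of Gasimov's method [5]. Their main result, [1, Theorem 4.1], concerns two step-size rules and has three parts. The primal iterates accumulate only at solutions, while the dual values rise to $M_P$. Bounded weights converge to a dual solution. Positive deflections make the dual ascent strict.

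The main difficulty is to show that accumulation points are feasible. The proof in [1] selects a violated constraint and shows that its weight diverges, which contradicts weak duality because $f$ is bounded below. Divergence is established by cases, according to whether the step sizes tend to zero and which rule generates them. Strict ascent has a separate proof, with an auxiliary subproblem, a finite termination lemma and two further cases.

Dolgopolik studied vector penalty parameters in [2]. In [3] he proved a universal convergence theorem, which allows inexact subproblems and noncompact spaces, and used it to strengthen results of [1]. That theorem takes the decay of infeasibility as a hypothesis, to be verified for each method, and it does not address strict ascent. In the model application [3, Theorem 3], the hypothesis is again verified by making the penalty parameter diverge. Our comparison is with these two results and with [1]. We have not examined the details of [3, Section 4.2], which treats the present method, or of the adaptive updates in [2], and we do not reprove those extensions.

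This note has two aims.

1. *Prove feasibility without studying the growth of the weights.* We compare two iterates that are close to the same accumulation point. If that point were infeasible, their violation vectors would be nearly equal and nonzero, so the dual value would rise by a fixed amount between them. A convergent sequence cannot do this infinitely often.

2. *Obtain the whole theorem from this one comparison.* The same inequality (Lemma 4.1) gives monotonicity and strict ascent. Strong duality then follows from the convergence theorem.

The ingredients are not new. Lemma 4.1 is a supergradient inequality combined with monotonicity. Its version for consecutive iterates occurs in [1, (12)], and a comparison with the initial parameter occurs in the proof of [3, Theorem 3]. Passing to the limit along two indices of one subsequence is the device behind the convergence of Kelley's cutting-plane method [7]. The step from feasibility to optimality is the classical one for exterior penalties [4]. Our contribution is the observation that letting *both* indices in the inequality tend to infinity replaces the divergence argument.

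Section 2 records the properties of the rounding functions, and Section 3 introduces the dual problem. Section 4 states the algorithm and proves the theorem. Section 5 concludes. No result from the literature is used in the proofs.

## 2 Definitions and Basic Facts

Inequalities between vectors are understood coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb{R}_+=[0,\infty)$ and $\mathbb{R}_{++}=(0,\infty)$. The following functions are those used in [1], where they are taken from Price [9].

**Definition 2.1** *For $t\in\mathbb{R}$ and $w\ge0$, let*

$$\gamma(t,w):=\begin{cases}0 & \text{if } t\le 0,\\ t^2/(2w) & \text{if } 0<t<w,\\ t-w/2 & \text{if } t\ge w,\end{cases}\qquad\qquad \eta(t,w):=\gamma(|t|,w).$$

*The violation vector of $x\in X$ is*

$$p(x,w):=\big(\eta(h_1(x),w),\dots,\eta(h_m(x),w),\ \gamma(g_1(x),w),\dots,\gamma(g_r(x),w)\big).$$

**Lemma 2.1** *The map $p$ is nonnegative and continuous on $X\times\mathbb{R}_+$, and nonincreasing in $w$. Moreover, $p(x,w)=0$ if and only if $x\in X_0$.*

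**Proof** We have

$$\gamma(t,w)=\max_{0\le\lambda\le1}\Big(\lambda t-\frac{\lambda^2w}{2}\Big),\tag{1}$$

the maximum being attained at $\lambda=0$, $t/w$ and $1$ in the three cases of Definition 2.1. Each function under the maximum is nonincreasing in $w$ and 1-Lipschitz in each of $t$ and $w$, so the same holds for $\gamma$. By definition, $\gamma(t,w)\ge0$, with equality exactly when $t\le0$. Apply these facts with $t=|h_i(x)|$ and $t=g_j(x)$. □

**Remark 2.1** The function $\eta$ is a scaled Huber function [6], and (1) is the one-sided form of its standard dual representation; see, e.g., [8].

## 3 The Dual Problem

**Definition 3.1** *For weights $z\in\mathbb{R}^{m+r}_{++}$ and $w\ge0$, the Lagrangian and the dual function are*

$$L_w(x,z):=f(x)+\langle z,p(x,w)\rangle,\qquad q_w(z):=\min_{x\in X}L_w(x,z).$$

*The dual optimal value is $M_{D_w}:=\sup_z q_w(z)$, and the set of dual solutions is $S(D):=\{(z,w): q_w(z)=M_P\}$.*

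The minimum exists and is finite, because $L_w(\cdot,z)$ is lower semicontinuous on a compact space and is not identically $+\infty$.

**Lemma 3.1** *If $z\le z'$ in $\mathbb{R}^{m+r}_{++}$ and $w\ge w'\ge0$, then $q_w(z)\le q_{w'}(z')\le M_P$.*

**Proof** By Lemma 2.1, $L_w(\cdot,z)\le L_{w'}(\cdot,z')$ on $X$, and $L_{w'}(\cdot,z')=f$ on $X_0$. Take minima. □

## 4 The Primal–Dual Method and Its Convergence

### 4.1 The Algorithm

The method of [1, Section 4.1] runs as follows. We also allow $w_1=0$.

**Step 1** Choose $z^1\in\mathbb{R}^{m+r}_{++}$ and $w_1\ge0$, and put $k=1$.

**Step 2** Let $x_k$ be any global minimizer of $L_{w_k}(\cdot,z^k)$ on $X$, and put $p^k:=p(x_k,w_k)$. Stop if $p^k=0$.

**Step 3** Choose a step size $s_k>0$, a deflection $d^k\in\mathbb{R}^{m+r}_+$ and $w_{k+1}\in[0,w_k]$. Put
$$z^{k+1}:=z^k+s_k(p^k+d^k),$$
and return to Step 2 with $k+1$ in place of $k$.

We abbreviate the $k$-th dual value as

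$$\theta_k:=q_{w_k}(z^k)=f(x_k)+\langle z^k,p^k\rangle.$$

Since $\langle z^k,p^k\rangle\ge0$, Lemma 3.1 gives

$$f(x_k)\le\theta_k\le M_P.\tag{2}$$

Our condition on the step sizes is that

$$s_k\ge\sigma(\|p^k\|)\ \text{ for all } k,\ \text{ for some continuous } \sigma:\mathbb{R}_{++}\to\mathbb{R}_{++}.\tag{3}$$

The two rules of [1, Theorem 4.1], namely $s_k=1/\|p^k\|$ and $s_k=\|p^k\|$, satisfy (3) with $\sigma(t)=1/t$ and $\sigma(t)=t$. Constant step sizes satisfy it too.

### 4.2 Proof of Convergence

**Lemma 4.1** *For any two iterations $j<k$,*

$$\theta_k-\theta_j\ \ge\ s_j\,\langle p^j+d^j,\ p^k\rangle\ \ge\ 0.\tag{4}$$

**Proof** Use $x_k$ as a trial point in the $j$-th subproblem. Since $w_j\ge w_k$, Lemma 2.1 gives $p(x_k,w_j)\le p^k$, so

$$\theta_j\le f(x_k)+\langle z^j,p^k\rangle=\theta_k-\langle z^k-z^j,p^k\rangle.$$

Now use $p^k\ge0$ and $z^k-z^j\ge z^{j+1}-z^j=s_j(p^j+d^j)\ge0$. □

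The following statement contains [1, Theorem 4.1].

**Theorem 4.1** *Let $(P)$ satisfy the assumptions of Section 1, and let the step sizes satisfy (3). If the algorithm stops at iteration $k$, then $x_k\in S^*$ and $(z^k,w_k)\in S(D)$. Otherwise, with $w:=\lim_k w_k$, the following hold.*

*(I) All accumulation points of $(x_k)$ belong to $S^*$, and $\theta_k\uparrow M_P$.*

*(II) If $(z^k)$ is bounded, it converges to some $z\in\mathbb{R}^{m+r}_{++}$ with $(z,w)\in S(D)$.*

*(III) If $d^k\in\mathbb{R}^{m+r}_{++}$, then $\theta_{k+1}>\theta_k$. In particular, $(\theta_k)$ is strictly increasing when $d^k\ge\hat d>0$ for all $k$.*

**Proof** If the algorithm stops at $k$, then $x_k\in X_0$. Hence $M_P\le f(x_k)$, and equality holds throughout (2). Suppose now that it never stops. By (4) and (2), $\theta_k\uparrow\theta$ for some real $\theta\le M_P$.

(I) Let $x_{k_n}\to x^*$, where $k_1<k_2<\cdots$. By continuity, $p^{k_n}\to p^*:=p(x^*,w)$. Applying (4) to the pair $k_n<k_{n+1}$, dropping the deflection and using (3), we get

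$$\theta_{k_{n+1}}-\theta_{k_n}\ \ge\ \sigma(\|p^{k_n}\|)\,\langle p^{k_n},p^{k_{n+1}}\rangle.$$

The left side tends to $0$. If $p^*\ne0$, the right side would tend to $\sigma(\|p^*\|)\,\|p^*\|^2>0$. Thus $p^*=0$, that is, $x^*\in X_0$. Lower semicontinuity and (2) now give

$$M_P\le f(x^*)\le\liminf_{n\to\infty}f(x_{k_n})\le\theta\le M_P.$$

So $x^*\in S^*$. Since $X$ is compact, at least one accumulation point exists, and therefore $\theta=M_P$.

(II) The sequence $(z^k)$ is nondecreasing and bounded, so it has a limit $z\ge z^1$. Since $z^k\le z$ and $w_k\ge w$, Lemma 3.1 gives $\theta_k\le q_w(z)\le M_P$. By (I), $q_w(z)=M_P$.

(III) The vector $p^{k+1}$ is nonnegative and nonzero, so (4) gives $\theta_{k+1}-\theta_k\ge s_k\langle d^k,p^{k+1}\rangle>0$. □

### 4.3 Consequences and Limiting Cases

Strong duality, which has its own proof in [1, Lemma 3.6 and Corollary 3.4], now follows at once.

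**Corollary 4.1** *Under the assumptions of Section 1, $M_{D_w}=M_P$ for every $w\ge0$.*

**Proof** Lemma 3.1 gives $M_{D_w}\le M_P$. Run the algorithm with $w_k=w$, $s_k=1$ and $d^k=0$. By Theorem 4.1, the values $q_w(z^k)$ either reach $M_P$ or converge to it. □

**Remark 4.1** Here, as in the proof in [1], strict ascent is established for infinite runs. Inequality (4) also settles finite runs. If $d^k\in\mathbb{R}^{m+r}_{++}$ and $\theta_{k+1}=\theta_k$, then (4) forces $p^{k+1}=0$. So only the last step can fail to be strict, and only when $\theta_k$ already equals $M_P$.

This exception does occur. Take $X=\{0,1\}$, the single constraint $h(x)=x=0$, the objective $f(x)=-x/2$, and $w_k=d^k=z^1=1$. Both points minimize the first Lagrangian. Choosing $x_1=1$ gives $z^2>1$, then $x_2=0$, and $\theta_1=\theta_2=0$.

**Remark 4.2** Finiteness of $M_P$ is used tacitly in [1] and cannot be dropped. If we reset $f(0):=+\infty$ in the example above, then every $x_k$ equals the infeasible point $1$.

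## 5 Conclusion

For problems on a compact metric space with finite optimal value, and with subproblems solved globally, all three parts of the Burachik–Kaya–Price theorem follow from inequality (4) and the elementary Lemmas 2.1 and 3.1. The feasibility argument singles out no constraint, sums no series, and needs neither a lower bound on $f$ nor an upper bound on $p$. It does not ask whether the weights diverge, whether the step sizes vanish, or which step-size rule is in force. Strict ascent is the same inequality for consecutive indices, so the auxiliary subproblem and the termination lemma are no longer needed.
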